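\documentclass[preprint]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}

\title{A short proof of the separable property of the joint numerical range of
quadratic functions, with an application to the Smallest Enclosing Ball Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the joint numerical range $G(\R^n)$ of $G=(-g,g_1,\ldots,g_m)$, where
$g,g_1,\ldots,g_m$ have quadratic part $x^Tx$ and centers $a,a_1,\ldots,a_m$.
Nguyen and Nguyen proved that if the vectors $a_i-a$ have rank less than $n$, or
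if $m=n$, then the union $G(\R^n)^\bullet$ of all segments with endpoints in
$G(\R^n)$ is convex, and misses the negative orthant whenever $G(\R^n)$ does.
We obtain both statements, as well as their criterion for the convexity of
$G(\R^n)$, by intersecting one line with one sphere. The argument uses only the
convexity of $g$ and the intermediate value theorem. It shows that the first
statement needs no hypothesis, and it gives the second under the weakest possible
condition on the centers. The formula for the smallest ball enclosing an
intersection of balls also receives a direct proof.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $m,n\ge1$ and, for $a,a_i\in\R^n$ and $\theta,\theta_i\in\R$, put
\[
g(x)=x^Tx-2a^Tx+\theta,\qquad g_i(x)=x^Tx-2a_i^Tx+\theta_i,\quad i=1,\ldots,m.
\]
This paper concerns the position of the image $G(\R^n)\subset\R^{m+1}$ of the
mapping $G=(-g,g_1,\ldots,g_m)$ relative to the orthant
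\[
\Lambda=\{(z_0,z_1,\ldots,z_m): z_0<0,\ z_1\le0,\ldots,z_m\le0\}.
\]
The interest of these two sets comes from the smallest enclosing ball (SEB)
problem. When $\theta=\|a\|^2-r^2$ and $\theta_i=\|a_i\|^2-r_i^2$, the
inequalities $g\le0$ and $g_i\le0$ describe the closed balls $B(a,r)$ and
$B(a_i,r_i)$, and the problem reads
\begin{equation}\label{seb}
\min_{a,\,r}\ r\qquad\text{s.t.}\qquad \bigcap_{i=1}^mB(a_i,r_i)\subset B(a,r).
\end{equation}
Its constraint says exactly that $G(\R^n)\cap\Lambda=\emptyset$. One would like to
certify this by a separating hyperplane, although $G(\R^n)$ need not be convex.

Such questions go back to the convexity theorem of Dines \cite{Dines} for two
quadratic forms and to the S-Lemma; see the survey \cite{PT}. For the present
class of functions, Beck proved convexity of the range and solved \eqref{seb} when
$m\le n-1$ \cite{Beck07}, and later solved \eqref{seb} for $m\le n$ \cite{Beck09}.
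Xia, Yang and Wang \cite{XYW} proved that the general problem is NP-hard.
Nguyen and Nguyen \cite{NN} introduced the union $G(\R^n)^\bullet$ of all segments
with endpoints in $G(\R^n)$. Their main result \cite[Theorem 2]{NN} assumes that
\begin{equation}\label{R}
\rank\{a_i-a\}_{i=1}^m<n\qquad\text{or}\qquad\rank\{a_i-a\}_{i=1}^m=n=m,\tag{R}
\end{equation}
and concludes that
\begin{enumerate}
\item[(i)] $G(\R^n)^\bullet$ is convex;
\item[(ii)] if $G(\R^n)$ does not meet $\Lambda$, then neither does
$G(\R^n)^\bullet$.
\end{enumerate}
In the first case of \eqref{R} their proof reduces to Beck's convexity theorem. In
the second, it changes coordinates in both $\R^n$ and $\R^{m+1}$ to turn the range
into a graph, identifies the union of the chords of that graph with an epigraph by
diagonalization, and then proves (ii) by a further argument along a ray.

In this paper we replace all of these steps by Lemma \ref{chord}, which is proved
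from scratch in a few lines. It produces a segment through any given point of
$\conv G(\R^n)$ with both endpoints in $G(\R^n)$. The existence of the segment
gives (i), and one of its endpoints gives (ii). The same proof serves both cases
of \eqref{R}. In fact (i) holds for all data, and (ii) needs only that
\begin{equation}\label{D}
\text{some $d\ne0$ satisfies $(a_i-a)^Td\ge0$ for }i=1,\ldots,m.\tag{D}
\end{equation}

The ingredients have been used before. Moving along a line until a quadratic
inequality becomes an equality is a standard device in hidden convexity; see
\cite{Beck07,JL}, the proof of \cite[Theorem 3]{WX}, and \cite[Lemma 4]{NN}.
Runge \cite[Lemma 2.1]{Runge} uses the fact that ball constraints are linear on a
sphere. Wang and Xia \cite[Theorem 1]{WX} prove exactness of a second-order cone
relaxation under a condition like \eqref{R}, with separate arguments for its two
cases. Condition \eqref{D} is taken from \cite[Theorem 5]{XYW}, where it is shown,
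under Slater's condition, to make the semidefinite relaxation exact. That theorem
already yields Corollary \ref{slemma} below, and hence (ii) when Slater's condition
holds; its proof uses semidefinite and linear programming duality and a
perturbation argument. What we add is the observation that a single chord, taken in
the original variables and in a freely chosen direction, proves (i), (ii) and the
convexity criterion together.

\section{On the convexity of $G(\R^n)$}

This section contains the only lemma of the paper and its first consequence. Let
$A$ be the $m\times n$ matrix with rows $-2(a_i-a)^T$. The differences $g_i-g$ are
affine:
\begin{equation}\label{affine}
(g_i-g)(x)=(Ax)_i+\theta_i-\theta,\qquad i=1,\ldots,m.
\end{equation}
Inequalities between vectors are understood componentwise.

\begin{lem}\label{chord}
For every $z\in\conv G(\R^n)$ and every nonzero $d\in\R^n$ there are numbers
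$t_-\le0\le t_+$ such that both points $z^\pm=z+t_\pm\,(0,Ad)$ belong to $G(\R^n)$.
\end{lem}

\begin{proof}
Write $z$ as a convex combination $\sum_k\lambda_kG(x_k)$ and put
$\bar x=\sum_k\lambda_kx_k$. Since $g$ is convex and $g_i-g$ is affine,
\begin{equation}\label{mean}
g(\bar x)\le-z_0,\qquad (g_i-g)(\bar x)=z_i+z_0,\quad i=1,\ldots,m.
\end{equation}
The continuous function $t\mapsto g(\bar x+td)$ tends to $+\infty$ as
$t\to\pm\infty$, so it takes the value $-z_0$ at some $t_-\le0$ and at some
$t_+\ge0$. At $x=\bar x+t_\pm d$ we then have $-g(x)=z_0$ and, by \eqref{affine}
and \eqref{mean},
\[
g_i(x)=g(x)+(g_i-g)(\bar x)+t_\pm(Ad)_i=z_i+t_\pm(Ad)_i.
\]
Thus $G(x)=z^\pm$.
\end{proof}

Choosing $d$ in the kernel of $A$ gives the criterion of \cite[Theorem 1]{NN}.
It is not needed in the later sections.

\begin{thm}\label{convex}
The range $G(\R^n)$ is convex exactly when $\rank\{a_i-a\}_{i=1}^m<n$.
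\end{thm}

\begin{proof}
If $\rank A<n$, take $d\ne0$ with $Ad=0$. By Lemma \ref{chord}, every
$z\in\conv G(\R^n)$ satisfies $z=z^+\in G(\R^n)$.

If $\rank A=n$, take $u\ne0$ and let $z$ be the midpoint of $G(a+u)$ and $G(a-u)$,
so that \eqref{mean} holds with $\bar x=a$. If $z=G(x)$, then \eqref{affine} and
\eqref{mean} give $Ax=Aa$, hence $x=a$. This is impossible, because
$-z_0=g(a)+\|u\|^2\ne g(a)$.
\end{proof}

\begin{exam}
Take the data of \cite[Example 1]{NN}: $a=(1,1)$, $a_1=(0,1)$, $a_2=(1,0)$ and
$\theta=\theta_1=\theta_2=0$, so that $A=2I$. The midpoint $z=(1,0,0)$ of $G(1,0)$
and $G(0,1)$ lies outside $G(\R^2)$. With $\bar x=(\frac12,\frac12)$ and
$d=-\bar x$, the equation $g(\bar x+td)=-1$ becomes $(1+t)^2=2$. The lemma
therefore places $z$ between the two points $z^\pm=(1,\,1\mp\sqrt2,\,1\mp\sqrt2)$
of $G(\R^2)$. Note that $z^+\le z$, because $Ad\le0$.
\end{exam}

\section{Separable property of $G(\R^n)$}

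We now turn to the main theorem. It involves the following operation.

\begin{defi}[\cite{NN}]
For a subset $E$ of a Euclidean space,
\[
E^\bullet=\{\lambda u+(1-\lambda)v:\ u,v\in E,\ 0\le\lambda\le1\}.
\]
\end{defi}

Clearly $E\subset E^\bullet\subset\conv E$. The next statement contains
\cite[Theorem 2]{NN}.

\begin{thm}\label{main}
\leavevmode
\begin{enumerate}
\item[(i)] For all data, $G(\R^n)^\bullet=\conv G(\R^n)$. In particular,
$G(\R^n)^\bullet$ is convex.
\item[(ii)] Assume \eqref{R} or, more generally, \eqref{D}. If
$G(\R^n)\cap\Lambda=\emptyset$, then $G(\R^n)^\bullet\cap\Lambda=\emptyset$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $z\in\conv G(\R^n)$ and apply Lemma \ref{chord} with any $d\ne0$. Since
$t_-\le0\le t_+$, the point $z$ lies on the segment $[z^-,z^+]$. Hence
$z\in G(\R^n)^\bullet$.

(ii) Condition \eqref{D} says that $Ad\le0$ for some $d\ne0$. It follows from
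\eqref{R}: take a nonzero kernel vector if $\rank A<n$, and
$d=-A^{-1}(1,\ldots,1)^T$ if $A$ is invertible. If
$z\in G(\R^n)^\bullet\cap\Lambda$, then Lemma \ref{chord} with this $d$ gives
$z^+\in G(\R^n)$ with $z^+\le z$. Hence $z^+\in G(\R^n)\cap\Lambda$.
\end{proof}

The choice of $d$ under \eqref{R} is the same as in \cite[Proposition 3.1]{Runge}.
The usual separation argument \cite{PT} now gives \cite[Corollary 1]{NN}.

\begin{cor}[An extension of the S-Lemma]\label{slemma}
Assume \eqref{R} or \eqref{D}, and let some $\hat x$ satisfy $g_i(\hat x)<0$ for
all $i$. Then $G(\R^n)\cap\Lambda=\emptyset$ if and only if there are
$\mu_1,\ldots,\mu_m\ge0$ such that $g\le\sum_{i=1}^m\mu_ig_i$ on $\R^n$.
\end{cor}

\begin{proof}
Given such multipliers, $g_1(x),\ldots,g_m(x)\le0$ forces $g(x)\le0$, so $G$ takes
no value in $\Lambda$. Conversely, let $G(\R^n)\cap\Lambda=\emptyset$. By Theorem
\ref{main}, $G(\R^n)^\bullet$ and $\Lambda$ are disjoint nonempty convex sets, so a
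hyperplane separates them. Passing to the closure of $\Lambda$, we obtain
$p=(p_0,\ldots,p_m)\ne0$ with $p^Tw\le p^TG(x)$ for all $w\le0$ and all $x$. The
left side is bounded above, so $p\ge0$, and $w=0$ gives $p^TG(x)\ge0$. If $p_0=0$,
this fails at $x=\hat x$. So $p_0>0$, and we take $\mu_i=p_i/p_0$.
\end{proof}

No weaker condition on the centers can replace \eqref{D} in Theorem \ref{main}(ii).

\begin{prop}\label{sharp}
If $a,a_1,\ldots,a_m$ violate \eqref{D}, then for suitable
$\theta,\theta_1,\ldots,\theta_m$ the set $G(\R^n)$ misses $\Lambda$, while
$G(\R^n)^\bullet$ meets the interior of $\Lambda$.
\end{prop}

\begin{proof}
After a translation we may assume $a=0$. Take all $\theta_i=-1$. The set
$S=\{x:g_i(x)\le0\text{ for all }i\}$ is compact and has $0$ in its interior. If
$0\ne x\in S$, then $a_i^Tx<0$ for some $i$ because \eqref{D} fails, and so
$\|x\|^2\le1+2a_i^Tx<1$. Thus $\rho=\max_{x\in S}\|x\|^2$ lies in $(0,1)$. With
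$\theta=-\rho$ we have $g\le0$ on $S$, that is, $G(\R^n)\cap\Lambda=\emptyset$. But
for $\rho<\|u\|^2<1$, all coordinates of
\[
\tfrac12\bigl(G(u)+G(-u)\bigr)=(\rho-\|u\|^2,\ \|u\|^2-1,\ldots,\|u\|^2-1)
\]
are negative.
\end{proof}

\section{Application to the smallest enclosing ball problem}

Let $S=\bigcap_{i=1}^mB(a_i,r_i)$ and $\theta_i=\|a_i\|^2-r_i^2$. Following Beck
\cite{Beck07}, consider the convex quadratic program
\begin{equation}\label{qp}
\min\ q(\mu)=\Bigl\|\sum_{i=1}^m\mu_ia_i\Bigr\|^2-\sum_{i=1}^m\mu_i\theta_i
\qquad\text{s.t.}\qquad\mu\ge0,\quad\sum_{i=1}^m\mu_i=1.
\end{equation}
According to \cite[Theorem 3]{NN}, it solves \eqref{seb} if $S$ has an interior
point and either $\rank\{a_i\}<n$ or $\rank\{a_i\}=n=m$. The derivation there goes
through a semidefinite program and uses the inequality
$\rank\{a_i-a\}\le\rank\{a_i\}$. This inequality can fail for an arbitrary center
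$a$, as $a_i=(i,0)$, $i=1,2,3$, and $a=(0,1)$ show. The theorem itself is correct.
In both of its cases the points $a_i$ lie in a common affine hyperplane, and this
is all that the following proof requires.

\begin{thm}\label{ball}
Suppose that $S\ne\emptyset$ and that $a_1,\ldots,a_m$ lie in an affine hyperplane.
If $\mu$ solves \eqref{qp}, then the unique smallest ball containing $S$ is
$B(a,r)$, where
\[
a=\sum_{i=1}^m\mu_ia_i,\qquad r=\sqrt{q(\mu)}.
\]
\end{thm}

\begin{proof}
We start from the familiar formula for an average of such quadratics (cf.\
\cite{DFR}), which follows by expanding both sides:
\[
\sum_{i=1}^m\mu_ig_i(x)=\|x-a\|^2-q(\mu).
\]
The left side is nonpositive on $S$, so $q(\mu)\ge0$ and $S\subset B(a,r)$.

By optimality, the derivative of $q$ at $\mu$ towards the $i$th vertex of the
simplex is nonnegative:
\[
0\le2a^T(a_i-a)-\theta_i+\sum_{j=1}^m\mu_j\theta_j=-g_i(a)-r^2.
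\]
Let $d$ be a unit normal to the hyperplane. As $a$ also lies in the hyperplane,
$(a_i-a)^Td=0$, and so $g_i(a\pm rd)=g_i(a)+r^2\le0$ for all $i$. Thus $S$ contains
both points $a\pm rd$. Any ball $B(c,R)\supset S$ therefore satisfies
\[
R^2\ge\tfrac12\bigl(\|a+rd-c\|^2+\|a-rd-c\|^2\bigr)=r^2+\|a-c\|^2.
\]
Hence $R\ge r$, and $R=r$ forces $c=a$.
\end{proof}

\section{Conclusion and remarks}

The results of \cite{NN} on the range $G(\R^n)$ correspond to three choices of the
direction $d\ne0$ in Lemma \ref{chord}. An arbitrary $d$ shows that
$G(\R^n)^\bullet$ is convex, a direction with $Ad\le0$ gives the separable
property, and a direction with $Ad=0$ shows that $G(\R^n)$ itself is convex. The
rank condition \eqref{R} serves only to supply such a direction. By Theorem
\ref{main} and Proposition \ref{sharp}, statement (ii) holds for all values of
$\theta,\theta_1,\ldots,\theta_m$ if and only if the centers satisfy \eqref{D}.
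Finally, the SEB formula needs no separation argument: when the given centers lie
in a hyperplane, the intersection contains a diameter of the ball produced by
\eqref{qp}.

\end{document}
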